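# Turandot: Aligning Commitments with Deadlines Over Local Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

Commitments give meaning to multiagent interaction, and *alignment* requires that a debtor and a creditor draw compatible conclusions about them. Tosca synthesizes protocols that support alignment, but assumes that delays never change whether a deadline is met. We remove this assumption. We consider bounded enactments in which each agent timestamps messages itself, with error at most δ, and may adjust its timestamps within a fixed tolerance. We contribute Turandot, a technique for synthesizing the adjustments.

Our main result holds for every finite set of Cupid commitments and all but finitely many tolerances. Either the agents can always align their final conclusions for small δ without further communication, or the least achievable probability of failure, given shared randomness, is Θ(δ^κ) for a positive integer κ, the *order*. When every message is forwarded to every agent, the same power says how often agents who insist on alignment must take another's word about time. Every order occurs, and Tosca's own escrow example has order one at small tolerances. Which alternative holds at a given tolerance is undecidable, even for two agents and two messages.

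## 1 Introduction

A commitment states what one agent may expect of another. For example, a merchant may commit to shipping within five days of payment. In a decentralized system, each agent infers the state of a commitment from the messages it has observed. The agents are *aligned* if no creditor expects more than its debtor acknowledges [Chopra and Singh, 2015b].

Tosca [King et al., 2017] supports alignment for commitments with deadlines and nesting by forwarding messages to those who need them. Forwarding settles which messages occurred. It does not settle when they occurred, because each agent stamps a message with the time at which it learns of it. King et al. advise making deadlines an order of magnitude longer than delays and clock skews. Their alignment theorem then assumes that the parties' timestamps lead to the same inferences.

However long a deadline is, a message can be sent just before it and received just after it. Three questions therefore remain. Which commitments can be aligned without the assumption? For the others, what does an order of magnitude buy? And how often must an autonomous agent defer to someone else's clock?

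Turandot answers all three with one invariant. The possible sending times of the messages form a union of polytopes. The *order* κ of a specification is the least dimension of a polyhedron of sending times on which the agents cannot be aligned, however accurate their observations are. We treat bounded enactments and the conclusions drawn once all messages have arrived, and we obtain three results.

One, for all but finitely many tolerances, the order determines the optimal failure probability (Theorems 1 and 2). For small δ, that probability is zero if κ = ∞ and Θ(δ^κ) otherwise. Thus, asymptotically, each order of magnitude in timing accuracy buys exactly κ orders of magnitude in reliability. Rates such as δ^{3/2} or e^{−1/δ} never occur. The upper bound uses shared randomness and tolerates adversarial delays. The lower bound holds even with perfect clocks, random sending times, and random delays. With full forwarding, the failures can be replaced by equally rare appeals to a referee.

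Two, with full forwarding, the order is at least the least rank of a *knot*, a linear dependency among deadlines (Theorem 3). For small tolerances this is exact for unconditional single-deadline commitments, if their network is a forest or their deadlines are generic (Theorem 4).

Three, no algorithm decides whether κ = ∞ at a given tolerance, and no computable number of orders of magnitude suffices for all specifications with κ = ∞ (Theorem 5).

## 2 Background

### 2.1 Tosca

Tosca takes an information protocol in BSPL [Singh, 2011] and commitments defined over its messages. It adds message schemas by which the sender of a message forwards it to other roles. We take such a protocol as given. We consider one enactment, that is, one key binding, so each message occurs at most once. Forwarded messages serve only for inference.

### 2.2 Cupid

A Cupid commitment [Chopra and Singh, 2015a] has a debtor, a different creditor, and three event formulas Cre, Det, and Dis. The formula $m[l,r]$ holds if $m$ occurs at a time in $[l,r)$. An omitted bound imposes no constraint. A bound $n+\tau$ requires that the event $n$ occur, and denotes its time plus $\tau$. Once all deadlines have passed, the connectives ⊓, ⊔, and ⊖ mean *and*, *or*, and *and not*.

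The table gives the lifecycle events, and what alignment requires of each [King et al., 2017, Def. 10].

| Event | Formula | If inferred by | then also by |
|---|---|---|---|
| created | Cre | creditor | debtor |
| detached | Cre ⊓ Det | creditor | debtor |
| violated | (Cre ⊓ Det) ⊖ Dis | creditor | debtor |
| discharged | (Cre ⊓ Dis) ⊔ (Det ⊓ Dis) | debtor | creditor |
| expired | Cre ⊖ Det | debtor | creditor |

Lifecycle events may appear in other commitments. The time of a compound event is formed from message times and constants by taking minima and maxima and adding constants. Hence, given the set of messages that occurred, each lifecycle event is a Boolean combination of *comparisons* $h(y)<0$ on the timestamps $y$. Here $h(y)$ is $y_m-y_n-\tau$ with $m\ne n$, or $\pm y_m-\tau$.

### 2.3 Local Timestamps

As in Tosca, an agent's evidence about time is its own observation. If everyone accepted a timestamp written by the sender, the problem would disappear, but a debtor would then decide whether it had met its own deadline. We call any reliance on another agent's report of time an *appeal*, and we measure how rare appeals can be.

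We allow an agent to adjust its timestamps slightly, as one does in granting a grace period. The agent must evaluate all its commitments on one adjusted record. It cannot treat a shipment as timely in one commitment and as late in another that has the same deadline.

## 3 Technical Motivation

Suppose that every observed time is within δ of the true sending time, and that adjusted times must be within ε of it.

### 3.1 Commitments Aligned by Grace

Listing 1 gives Tosca's purchase commitment from a merchant M to a customer C. Let *ship* be forwarded to M.

**Listing 1:** A purchase [King et al., 2017].
```
commitment Purchase M to C
 create quote
 detach pay[, quote + 10]
 discharge ship[, pay + 5]
```

Alignment follows from two implications. If C finds the payment timely, so must M. If M finds the shipment timely, so must C. Their measurements of an interval differ by at most 4δ. So both implications hold if M records *pay* 4δ earlier than it observed it. Whenever 5δ ≤ ε, the agents are always aligned.

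### 3.2 Nested Commitments

Listing 2 gives Tosca's escrow commitments, where E is the escrow service.

**Listing 2:** Escrow [King et al., 2017].
```
commitment EscrowPurchase M to C
 create quote
 detach payEscrow[, quote + 10]
 discharge ship[, payEscrow + 5]

commitment EscrowTransfer E to M
 create payEscrow
 detach discharged(EscrowPurchase)
 discharge payTransfer[, discharged(EscrowPurchase) + 5]
```

Let *quote*, *payEscrow*, and *payTransfer* be sent at times 1, 2, and 9, and let the time of *ship* range over [6, 8]. Take ε < 1/2. In every permitted record, the detach and the discharge of EscrowTransfer are both equivalent to the shipment being timely. Alignment carries the detach from M to E, and the discharge from E to M.

Thus M and E must agree exactly on whether the shipment was timely. It is timely at 6 and late at 8. We will see that no use of grace periods achieves this agreement, and that the best failure probability is Θ(δ).

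### 3.3 Deadlines That Add Up

In Listing 3, M promises dispatch within three days and delivery within two more. C promises to take delivery within five days.

**Listing 3:** Three commitments, each created and detached by *order*.
```
commitment Dispatch M to C    discharge ship[, order + 3]
commitment Transit M to C     discharge deliver[, ship + 2]
commitment Acceptance C to M  discharge deliver[, order + 5]
```

No single deadline requires exact agreement, and grace periods can handle any two of them. Because 3 + 2 = 5, they cannot handle all three. For small ε, the best failure probability is Θ(δ²). If 5 is replaced by 6, it is zero for small δ.

### 3.4 Summary

Forwarding treats these three specifications alike, yet their orders are ∞, 1, and 2. We now define the order and synthesize strategies that attain it.

## 4 Synthesizing Strategies

### 4.1 Enactments

Let $\mathcal R$ be a finite set of roles and $\mathcal M$ a set of $d$ messages, each with a sender. A *timeline* is a real vector indexed by a subset of $\mathcal M$, its *support*. The distance $\|y-y'\|$ is the maximum norm if the supports are equal, and is infinite otherwise.

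**Definition 1.** A *specification* consists of:

- a finite set of Cupid commitments;
- a horizon $T>0$, a strict partial order $\prec$ on $\mathcal M$, and a nonempty family of allowed supports;
- for each role $a$, the set $\mathcal M_a$ of messages it observes, which includes those it sends and those on which its commitments depend.

Forwarding is *full* if $\mathcal M_a=\mathcal M$ for every $a$.

A *schedule* is a timeline $t$ with an allowed support $S$ and entries in $[0,T]$, such that $t_m\le t_n$ whenever $m\prec n$ in $S$. It gives the true sending times. The schedules with support $S$ form a convex polytope $D_S$. We write $D$ for the disjoint union of these polytopes.

A *view* of role $a$ is a timeline $x^a$ supported in $\mathcal M_a$. It is *within δ of* $t$ if its distance from the restriction of $t$ to $\mathcal M_a$ is at most δ. The error δ covers transmission, forwarding, and clock skew.

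**Definition 2.** A *verdict* of a role is the list of truth values that some timeline, called a *record*, gives to the lifecycle events of that role's commitments. Verdicts, one for each role, are *correct for $t$ at tolerance ε* if they are aligned and each is given by a record within ε of $t$.

Each role has finitely many verdicts. Verdicts given by a common record are aligned.

**Definition 3.** A *strategy* consists of a shared random seed, independent of the schedule, and a measurable rule for each role. The rule maps the role's view and the seed to a verdict or to *appeal*. A role that appeals may obtain its verdict by any further communication. A strategy is *silent* if it never appeals. Its *risk* is the probability that some role appeals or that the verdicts are not correct.

Private randomness is covered by making it part of the seed.

### 4.2 Order

A *polyhedron* is a finite union of convex polytopes, each contained in some $D_S$. Its dimension is the largest of their dimensions. A *policy* $F$ gives each role $a$ a function $F_a$ from views to verdicts.

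**Definition 4.** A policy *aligns* $X\subseteq D$ at tolerance ε with *margin* $\eta>0$ if, for every $t\in X$ and all views $x^a$ within η of $t$, the verdicts $F_a(x^a)$ are correct for $t$. If such a policy and margin exist, $X$ is *ε-alignable*. The *order* $\kappa(\varepsilon)$ is the least dimension of a polyhedron that is not ε-alignable, or ∞ if there is none.

A finite set is alignable: with a small margin, each role can recover its restriction of $t$ exactly. So $\kappa(\varepsilon)\in\{1,\dots,d,\infty\}$. Since $D$ is itself a polyhedron, $\kappa(\varepsilon)=\infty$ means exactly that some policy is correct in every enactment with sufficiently small errors.

Call ε *regular* if κ is constant near ε. The function κ is nondecreasing, so all but at most $d$ tolerances are regular.

The first lemma gives us room to move schedules. A vector $\omega\in\mathbb R^{\mathcal M}$ is added to a timeline on its support.

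**Lemma 1.** For every $\beta>0$ there are $\rho\in(0,\beta]$ and an affine, 1-Lipschitz map Φ, acting on each coordinate separately, such that:

(a) for $t\in D$, we have $\|\Phi(t)-t\|\le\beta$, and every timeline within ρ of $\Phi(t)$ is a schedule;

(b) if $X\subseteq D$, $\|\omega\|\le\rho$, and $\Phi(X)+\omega$ is ε-alignable, then $X$ is $(\varepsilon+2\beta)$-alignable.

*Proof.* Choose $z\in(0,T)^{\mathcal M}$ with $z_m<z_n$ whenever $m\prec n$. For some $\rho_0\in(0,T)$, each $D_S$ contains the closed ball of radius $\rho_0$ around the restriction of $z$. Put $\lambda=\min(1/2,\beta/T)$, $\rho=\lambda\rho_0$, and
$$\Phi(y)_m=(1-\lambda)y_m+\lambda z_m .$$
Convexity gives (a). For (b), each role applies the given policy to $\Phi(x^a)+\omega$. This map does not increase distances, and it moves schedules by at most 2β. ∎

### 4.3 Synthesis

Turandot rounds timestamps to a randomly shifted grid. A timestamp near a rounding boundary is interpolated instead, so that different roles obtain nearby results. A precomputed policy copes with up to κ − 1 such timestamps at once.

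Let ε be regular and let $1\le k\le\min(\kappa(\varepsilon),d)$. Choose $\beta\in(0,\varepsilon/3)$ with $\kappa(\varepsilon-3\beta)\ge k$. Take Φ and ρ from Lemma 1 and put $g=\rho/2$. Define the *skeleton*
$$X_k=\{t\in D:\text{ at most }k-1\text{ entries of }t\text{ lie outside }g\mathbb Z\}.$$
It is a polyhedron of dimension less than $k$. Hence some policy $F$ aligns it at tolerance $\varepsilon-3\beta$, with a margin η that we may take to be less than $g$. None of these choices depends on δ.

Call the points $(j+\tfrac12)g$, for $j\in\mathbb Z$, *ticks*. For a real $u$, let $u^*$ be a nearest tick. For a width $w\in(0,\tfrac12]$, put
$$\psi_w(u)=u^*+\operatorname{clip}\Big(\frac{u-u^*}{2w}\Big),$$
where clip truncates to $[-g/2,g/2]$. This function is continuous and moves $u$ by at most $g/2$. Its value lies in $g\mathbb Z$ whenever $|u-u^*|\ge wg$. Moreover,
$$|\psi_w(u)-\psi_w(u')|\le\frac{|u-u'|}{2w},\qquad |\psi_w(u)-\psi_{w'}(u)|\le\frac{g\,|w-w'|}{2\max(w,w')}.\tag{1}$$
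The first bound is the largest slope. The second difference is largest when $|u-u^*|=g\min(w,w')$, where equality holds.

The seed consists of independent phases $\theta_m$, uniform in $[0,g)$. For a timeline $x$, put
$$u_m=\Phi(x)_m+\theta_m,\qquad r_w(x)_m=\psi_w(u_m).$$
Let $W(x)$ be the $k$-th smallest of the numbers $|u_m-u_m^*|/g$, or $1/2$ if $x$ has fewer than $k$ entries.

Turandot produces three strategies. The first two use a known error bound $\delta\le\eta/5$, with $w=5\delta/(2\eta)$ and $s=\eta/5$. The last two require full forwarding.

- **Fixed.** Role $a$ outputs $F_a(r_w(x^a))$.
- **Refereed.** One role is the referee. Role $a$ outputs $F_a(r_w(x^a))$ if $r_w(x^a)$ is within $s$ of $X_k$. Otherwise it appeals and receives the referee's view $x^\circ$. If $r_w(x^\circ)$ is within $3s$ of $X_k$, then $a$ outputs $F_a(r_w(x^a))$ after all. If not, it uses $x^\circ$ as its record.
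- **Adaptive.** Role $a$ outputs $F_a(r_{W(x^a)}(x^a))$, or any verdict if $W(x^a)=0$.

The construction is effective, though we make no claim that it is efficient.

**Lemma 2.** Given a rational specification, a rational polyhedron $X$, and rational $\varepsilon,\eta>0$, an algorithm either returns a finitely described policy aligning $X$ at tolerance ε with margin $\eta/2$, or correctly reports that no policy has margin η.

*Proof.* Suppose a policy has margin η. Rounding views to the nearest multiples of η before applying it gives a policy with margin $\eta/2$ that is constant on grid cells. Only finitely many cells matter, so there are finitely many candidates. Correctness of a candidate is a sentence of linear real arithmetic, which is decidable. ∎

The same rounding shows that $F$ can always be taken to be measurable. For rational inputs, searching over rational β and η finds an aligning policy for the skeleton whenever ε is regular and $k\le\kappa(\varepsilon)$. The analysis below uses only the existence of that policy.

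## 5 Properties

### 5.1 Optimal Risk

**Theorem 1.** Let ε be regular and let $\kappa=\kappa(\varepsilon)$ be finite. Run the synthesis with $k=\kappa$, and put $C=\binom d\kappa(5/\eta)^\kappa$. Fix any schedule $t$. Let the views be within δ of $t$ and otherwise arbitrary, even dependent on the seed.

(a) If $\delta\le\eta/5$, Fixed has risk at most $C\delta^\kappa$.

(b) If $\delta\le\eta/5$, forwarding is full, and the referee answers truthfully, Refereed always gives correct verdicts. The probability that any role appeals is at most $C\delta^\kappa$.

(c) If forwarding is full, Adaptive, which does not depend on δ, has risk at most $C\delta^\kappa$ for every $\delta>0$.

*Proof.* For every width $w$, the timeline $r_w(t)$ is within $2g=\rho$ of $\Phi(t)$. By Lemma 1, it is a schedule within 2β of $t$. If $W(t)\ge w$, at most κ − 1 of its entries are off the grid, so $r_w(t)\in X_\kappa$. For the fixed schedule $t$, the numbers $|u_m-u_m^*|/g$ are independent and uniform in $[0,\tfrac12]$. Therefore
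$$\Pr[W(t)<w]\le\binom d\kappa(2w)^\kappa.\tag{2}$$

(a) By (1), each $r_w(x^a)$ is within $\delta/(2w)=s$ of $r_w(t)$. If $W(t)\ge w$, the verdicts are thus correct for $r_w(t)$ at tolerance $\varepsilon-3\beta$, and hence for $t$ at tolerance ε. Apply (2).

(b) If $W(t)\ge w$, every $r_w(x^a)$ is within $s$ of $X_\kappa$ and nobody appeals. So (2) bounds the probability of an appeal. For correctness, note that any two rounded views are within $2s$ of each other.

Suppose first that $r_w(x^\circ)$ is within $3s$ of some $t'\in X_\kappa$. Then every role outputs $F_a(r_w(x^a))$, whether or not it appeals. Every rounded view is within $5s=\eta$ of $t'$, so the verdicts are correct for $t'$ at tolerance $\varepsilon-3\beta$. Since $\|t'-t\|\le4s+2\beta\le3\beta$, they are correct for $t$ at tolerance ε.

Otherwise, every rounded view is more than $s$ from $X_\kappa$. All roles then appeal and use the same record $x^\circ$, which is within $\delta\le\varepsilon$ of $t$.

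(c) We may assume $\delta\le\eta/2$, since otherwise the bound exceeds one. Suppose $W(t)\ge\delta/\eta$. The function $W$ is $(1/g)$-Lipschitz, so $|W(x^a)-W(t)|\le\delta/g<W(t)$. In particular $W(x^a)>0$. The two parts of (1) give
$$\|r_{W(x^a)}(x^a)-r_{W(t)}(t)\|\le\frac{\delta}{2W(t)}+\frac{\delta}{2W(t)}\le\eta .$$
As $r_{W(t)}(t)\in X_\kappa$, the verdicts are correct as in (a). Apply (2) with $w=\delta/\eta$. ∎

Part (c) needs no bound on delays. If the largest error Δ in an enactment is random and independent of the seed, the risk is at most $C\,\mathbb E[\Delta^\kappa]$.

We next show that no strategy does better, even in a mild environment. In a *benign enactment*, an allowed support $S$ is chosen uniformly and $t$ is uniform in $D_S$. Clocks are perfect. The sender of $m$ observes $t_m$, and every other observer of $m$ sees it after an independent delay, uniform in $[0,\delta]$. All of this is independent of the seed.

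**Theorem 2.** Let ε be regular and let $\kappa=\kappa(\varepsilon)$ be finite. There is $c>0$ such that, for all sufficiently small δ, every strategy has risk at least $c\delta^\kappa$ in a benign enactment.

*Proof.* Choose $\beta>0$ with $\kappa(\varepsilon+3\beta)=\kappa$, and a κ-dimensional polyhedron $X$ that is not $(\varepsilon+3\beta)$-alignable. Take Φ and ρ from Lemma 1, and let $\Omega=[-\rho/2,\rho/2]^{\mathcal M}$. By Lemma 1(b), none of the sets
$$X_\omega=\Phi(X)+\omega,\qquad\omega\in\Omega,$$
is $(\varepsilon+\beta)$-alignable. Let $\delta\le\rho/2$ and fix the seed, so that each role has a deterministic rule $P_a$. The constants below depend on neither δ nor these rules.

*Step 1: every translate contains a bad point.* For a view $y$ of role $a$, define a box $Q_a(y)$ of views with the same support. Its side in coordinate $m$ is $y_m+[0,\delta/8]$ if $a$ sends $m$, and $y_m+\delta/2+[0,\delta/8]$ otherwise. Let $G_a(y)$ be a value that $P_a$ takes on a largest part of $Q_a(y)$. There are finitely many possible values, so this part has at least a constant fraction of the volume.

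Call $z\in\bigcup_\omega X_\omega$ *bad* if there are views $z^a$ within $\delta/8$ of $z$ such that the values $G_a(z^a)$ include an appeal, or are not correct for $z$ at tolerance $\varepsilon+\beta$. Every $X_\omega$ contains a bad point. Otherwise $G$, with its appeals replaced by arbitrary verdicts, would align $X_\omega$ with margin $\delta/8$.

*Step 2: each bad point contributes risk.* Let $z$ be bad, with support $S$ and witnesses $z^a$. Choose any views $x^a\in Q_a(z^a)$. The senders' coordinates define a timeline $t$ with $t_m-z_m\in[-\delta/8,\delta/4]$. It is a schedule by Lemma 1(a). Every other observation satisfies $x^a_m-z_m\in[3\delta/8,3\delta/4]$, so its delay $x^a_m-t_m$ lies in $[\delta/8,7\delta/8]$.

Thus every choice of views from the boxes is possible in a benign enactment. Let $N=\sum_a|S\cap\mathcal M_a|$ be the number of observations. On the product of the boxes, the joint density of the observations is a positive constant times $\delta^{|S|-N}$. The product has volume $(\delta/8)^N$. Hence, with probability at least $c_1\delta^{|S|}$, the schedule is within $\delta/4$ of $z$ and every role $a$ outputs $G_a(z^a)$.

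This event counts toward the risk. Indeed, verdicts correct for $t$ at tolerance ε would be correct for $z$ at tolerance $\varepsilon+\beta$.

*Step 3: there are many bad points.* Let $B$ be a maximal set of bad points at pairwise distances greater than δ. Write $|z|$ for the size of the support of $z$. The events of Step 2 for distinct members of $B$ are disjoint, so the risk is at least $c_1\sum_{z\in B}\delta^{|z|}$.

Since $\Phi(X)$ is a κ-dimensional polyhedron, all its points are within δ of a set $A$ of at most $c_2\delta^{-\kappa}$ points. Every bad point is within δ of $B$. By Step 1, for each $\omega\in\Omega$ there are $z\in B$ and $p\in A$ with a common support, on which ω is within 2δ of $z-p$. One pair $(z,p)$ accounts for at most a fraction $(4\delta/\rho)^{|z|}$ of Ω. Hence
$$1\le c_2\delta^{-\kappa}\sum_{z\in B}(4\delta/\rho)^{|z|}.$$
As $|z|\le d$, this gives $\sum_{z\in B}\delta^{|z|}\ge c_3\delta^\kappa$. Averaging over the seed completes the proof. ∎

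Theorems 1 and 2 together show that the optimal risk is $\Theta(\delta^\kappa)$, both in the worst case and in benign enactments. For a strategy that is always correct, the risk is the probability of an appeal. So Refereed appeals as rarely as possible, up to a constant factor.

### 5.2 Determining the Order

Order one arises from the classical chain argument for coordinated attack [Halpern and Moses, 1990].

**Lemma 3.** Let $X$ be a line segment in some $D_S$. Suppose that, in all verdicts correct at tolerance ε for a point of $X$, two distinct roles $a$ and $b$ agree on some fixed lifecycle event. Suppose that correctness forces this event to be true at one end of $X$ and false at the other. Then $\kappa(\varepsilon)=1$.

*Proof.* Suppose a policy aligns $X$ with margin η, and let $t,t'\in X$ be within η of each other. Give $a$ the exact view of $t$. Then $b$ agrees with $a$ whether it has the exact view of $t$ or of $t'$. So $b$'s conclusion is constant along $X$, a contradiction. ∎

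By Section 3.2, the escrow specification, with a horizon of at least 9, has order one for every $\varepsilon<1/2$. This holds however many messages are forwarded.

To find higher orders, we continue Tosca's rewriting past messages, down to comparisons. An *instruction* $(a,h,b)$ demands that the records of $a$ and $b$ satisfy
$$h(y^a)<0\ \Rightarrow\ h(y^b)<0 .$$
Each requirement of alignment says that if some role $a$ infers a formula, so does some role $b$. Fix a support, and write the formula as a positive Boolean combination of comparisons and negated comparisons. A comparison contributes $(a,h,b)$, and a negated comparison contributes $(b,h,a)$. Records that obey all the instructions give aligned verdicts.

**Definition 5.** A *knot* is a nonempty set of instructions $(a_i,h_i,b_i)$ for one support $S$ such that the $h_i$ vanish at a common interior point of $D_S$, and some weights $\mu_i>0$ satisfy
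$$\sum_{i:\,a_i=e}\mu_i\nabla h_i=\sum_{i:\,b_i=e}\mu_i\nabla h_i\quad\text{for every role }e.\tag{3}$$
Its *rank* is the dimension of the span of the gradients $\nabla h_i$.

**Theorem 3.** With full forwarding, for every $\varepsilon>0$, the order $\kappa(\varepsilon)$ is at least the least rank of a knot. If there is no knot, $\kappa(\varepsilon)=\infty$.

*Proof.* Let $X$ be a polyhedron whose dimension is less than the rank of every knot. Every role knows the support, so we may assume $X\subseteq D_S$. Apply Lemma 1 with $\beta=\varepsilon/3$.

The functions of a knot vanish together on an affine subspace whose codimension exceeds $\dim X$. There are finitely many knots. So for almost every ω with $\|\omega\|<\rho$, the set $X'=\Phi(X)+\omega$ misses all these subspaces. Fix such an ω. The set $X'$ lies in the interior of $D_S$, and by Lemma 1(b) it suffices to align it at tolerance β.

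For an instruction $I=(a,h,b)$ and a family $v=(v_e)_{e\in\mathcal R}$ of vectors in $\mathbb R^S$, put
$$L_I(v)=\langle\nabla h,\,v_a-v_b\rangle .$$
Gordan's theorem says that finitely many linear forms can be made simultaneously positive unless a nontrivial nonnegative combination of them is zero. For the forms $L_I$, such a combination is exactly (3). So at each $x\in X'$, some $v$ has $L_I(v)>0$ for all instructions with $h(x)=0$. The same $v$ works in a neighborhood of $x$ where no further $h$ vanishes. A partition of unity then gives a continuous $v(x)$ with this property throughout $X'$.

By compactness, there is $\alpha>0$ such that $|h(x)|\le\alpha$ implies $L_I(v(x))>0$, for every instruction. Put $Y_e(x)=x+\sigma v_e(x)$. Choose $\sigma>0$ so small that this displacement has norm at most $\beta/2$ and changes every $h$ by less than α.

For an instruction $(a,h,b)$, the compact sets $\{h\circ Y_a\le0\}$ and $\{h\circ Y_b\ge0\}$ are disjoint in $X'$. Indeed, if $|h(x)|>\alpha$, both values have the strict sign of $h(x)$. Otherwise $h(Y_b(x))<h(Y_a(x))$.

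Choose $\eta\le\beta/4$ so that each such pair of sets is more than 4η apart. Each role $e$ takes a point $x\in X'$ nearest to its view and uses the record $Y_e(x)$. For views within η of $t\in X'$, these points are within 2η of $t$, and so within 4η of each other. The records therefore obey all instructions and are within β of $t$. ∎

We now show that this bound is exact for two natural classes. Call a commitment *plain* if it is created and detached by a message that occurs in every enactment, and its discharge is $m[\,,n+\tau]$ with $m\ne n$ and $\tau>0$. When $m$ and $n$ occur, alignment of a plain commitment from $a$ to $b$ is equivalent to the single instruction $(a,\ y_m-y_n-\tau,\ b)$. Otherwise it is automatic.

For roles $a$ and $b$, form a weighted directed graph on the messages. A commitment from $a$ to $b$ with discharge $m[\,,n+\tau]$ gives an arc $n\to m$ of weight τ. One from $b$ to $a$ gives an arc $m\to n$ of weight $-\tau$. A simple directed cycle is *tight* if, at some interior schedule, $t_{\text{head}}-t_{\text{tail}}$ equals the weight on each of its arcs.

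Call the deadlines *generic* if no cycle of distinct discharge conditions, read as edges between messages, has signed sum zero.

**Theorem 4.** Let all commitments be plain, let forwarding be full, and let ε be sufficiently small.

(a) Suppose the simple undirected graph joining debtors to their creditors is a forest. Then $\kappa(\varepsilon)=\ell-1$, where ℓ is the least length of a tight cycle for any two roles. If there is no tight cycle, $\kappa(\varepsilon)=\infty$.

(b) Suppose the deadlines are generic. Then $\kappa(\varepsilon)=1$ if the commitments along some directed cycle of roles share one discharge condition, whose $h$ vanishes at an interior schedule. Otherwise $\kappa(\varepsilon)=\infty$.

*Proof.* (a) Take a knot and an edge $\{a,b\}$ that carries one of its instructions. Sum (3) over the roles on $a$'s side of this edge. All instructions on other edges cancel or do not appear. What remains says that the weights $\mu_i$ form a positive circulation on arcs of the graph for $a$ and $b$. These arcs contain a simple directed cycle, which is tight. The gradients along a simple cycle of length $j$ span $j-1$ dimensions. So every knot has rank at least $\ell-1$, and there is no knot without a tight cycle. Theorem 3 gives the lower bound.

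Conversely, take a cycle of length ℓ that is tight at $t$. For its $i$-th arc put
$$f_i(y)=y_{\text{head}}-y_{\text{tail}}-\text{weight}.$$
Then $\sum_i f_i$ is identically zero. Let $P_i$ be the condition $f_i<0$ if the weight is positive, and $f_i\le0$ if it is negative. The verdicts of $a$ and $b$ determine each $P_i$, and alignment carries each $P_i$ from $a$ to $b$. The weights are nonzero and sum to zero, so both signs occur. Hence no record satisfies all the $P_i$, and every record satisfies at least one.

Choose an $(\ell-1)$-dimensional affine subspace through $t$ on which $(f_1,\dots,f_\ell)$ is injective. In it, the inequalities $f_i\le\sigma$ define a simplex $X$, which lies in $D$ for small $\sigma>0$. Let $\varepsilon<\sigma/2$, and suppose a policy aligns $X$ with margin η.

Triangulate $X$ with mesh at most η. Label each vertex $x$ with an index $i$ such that $F_a(x)$ satisfies $P_i$. A vertex on the facet $f_i=\sigma$ never gets the label $i$, because every record within ε of it has $f_i>0$. By Sperner's lemma, some simplex of the triangulation carries all ℓ labels. Let $x$ be one of its vertices. The verdict $F_b(x)$ is aligned with $a$'s verdict at each of its vertices, so it satisfies every $P_i$. This is impossible, and thus $\kappa(\varepsilon)\le\ell-1$.

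(b) By genericity, distinct functions $h$ that vanish at a common point correspond to edges without a cycle. Their gradients are therefore independent. So in a knot, (3) holds separately for each $h$. The instructions with that $h$ form a positive circulation on the roles, and contain a directed cycle. If there is no such cycle, Theorem 3 gives $\kappa(\varepsilon)=\infty$. If there is one, alignment forces its roles to agree on whether $h<0$. Apply Lemma 3 to a short segment crossing $h=0$. ∎

Part (a) gives the orders claimed for Listing 3. It also shows that every positive integer $k$ is an order, already with two roles. Take messages $m_0\prec\dots\prec m_k$, all of which occur, and horizon $k+2$. Let $a$ commit to $b$ to $m_i[\,,m_{i-1}+1]$ for $1\le i\le k$, and let $b$ commit to $a$ to $m_k[\,,m_0+k]$. The only cycle is tight and has length $k+1$.

### 5.3 Undecidability

For arbitrary commitments there is no computable criterion. We use a standard consequence of the Novikov–Boone theorem: it is undecidable whether an edge loop in a finite two-dimensional simplicial complex is contractible [Stillwell, 1993].

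**Theorem 5.** Consider rational specifications with two roles, two messages, absolute deadlines, and full forwarding.

(a) It is undecidable whether $\kappa(1)=\infty$, even given that the tolerance 1 is regular and that $\kappa(1)\in\{2,\infty\}$.

(b) No total computable function assigns positive rationals to these specifications so that, whenever $\kappa(1)=\infty$, some policy aligns $D$ at tolerance 1 with the assigned margin.

*Proof.* Let $K$ be a finite two-dimensional complex with an edge loop $u_0,u_1,\dots,u_N=u_0$. Take two unordered messages $m$ and $n$, with times $p$ and $q$, and horizon $4N+4$. Allow all supports. Label each point $(p,q)$ of the plane with a nonempty simplex of $K$, as follows.

- Cut the box $B=[4,4N+\tfrac12)\times[\tfrac52,3)$ into equal half-open horizontal strips, one labeled with each simplex of $K$.
- For $q\ge3$ and $p\in[4i,4i+\tfrac12)$, with $1\le i\le N$, use the edge $\{u_{i-1},u_i\}$.
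- For $q\ge3$ and $p\in[4i+\tfrac12,4i+4)$, with $1\le i<N$, use $\{u_i\}$.
- Elsewhere, use $\{u_0\}$.

For each vertex $u$ of $K$, the points whose label contains $u$ form a finite union of half-open, possibly unbounded, rectangles. This union is defined by a disjunction $\varphi_u$ of formulas $m[l,r]\sqcap n[l',r']$. Include a commitment from $a$ to $b$ that is created and detached by $m\sqcap n$ and discharged by $\varphi_u$.

If a message is missing, no lifecycle event holds and alignment is automatic. Otherwise a verdict amounts to a label. Verdicts are aligned exactly when $a$'s label is contained in $b$'s. We claim that, for every $\varepsilon\in(\tfrac12,\tfrac32)$, the order is ∞ if the loop is contractible, and 2 if it is not.

*From maps to policies.* Define a continuous map $f$ into $K$ on the complement of the interior of $B$. For $q\ge3$, it runs linearly from $u_{i-1}$ to $u_i$ as $p$ crosses $[4i,4i+\tfrac12]$, and is constant between these intervals. Elsewhere it equals $u_0$. Along the boundary of $B$, it traces the loop.

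Let $X$ be a polyhedron, and suppose $f$ can be defined on the rest of $X$ so as to be continuous on $X$. Each role takes a point $x\in X$ nearest to its view. Role $a$ outputs a vertex with the largest barycentric coordinate in $f(x)$, which is at least $1/3$. Role $b$ outputs the simplex of all vertices whose coordinate is at least $1/4$. By uniform continuity, these outputs are aligned for a small margin.

Each output is the label of a region at distance at most $1/2$ from $x$. In the closure of $B$, this is true of every simplex. In a column labeled with an edge, it is true of the edge and both its vertices. Elsewhere, the output is the label of $x$ itself. Since $\varepsilon>1/2$, the set $X$ is ε-alignable.

If the loop is contractible, $f$ extends over $B$, so the order is ∞. In any case, a polyhedron of dimension at most one misses some interior point of $B$. Projecting radially from that point to the boundary of $B$ extends $f$ to the polyhedron. So the order is always 2 or ∞.

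*From policies to maps.* Suppose a policy aligns the rectangle $[2,4N+2]\times[1,5]$ with margin η. Triangulate the rectangle with mesh at most η, including the points $(4i+2,5)$ as vertices. Send each vertex $x$ to a vertex of the simplex $F_a(x)$. For a triangle with a vertex $x$, all three images lie in the simplex $F_b(x)$. So this is a simplicial map into $K$, and the image of the boundary is contractible.

Since $\varepsilon<3/2$, the only label within ε of the left, right, or bottom side is $\{u_0\}$. On the top side, the only label within ε of $p=4i+2$ is $\{u_i\}$. For $p\in[4i-2,4i+2]$, the only such labels are faces of $\{u_{i-1},u_i\}$. The image of the boundary is therefore homotopic to the given loop, which is thus contractible. This proves the claim and (a).

For (b), run Lemma 2 on $D$ with the assigned margin. It would return a policy exactly when $\kappa(1)=\infty$, contradicting (a). ∎

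## 6 Conclusions

Turandot determines what it costs to drop the timing assumption from commitment alignment. For bounded enactments and regular tolerances, the optimal risk is either zero for small timing errors or an integer power of the error, and a synthesized strategy attains it. The power depends on how the commitments fit together. Nesting can make it one, and changing a single deadline can take it from two to infinity.

The closest work is Tosca [King et al., 2017], from which we take the notion of alignment, local timestamps, and the rewriting by direction. Clouseau [Singh and Chopra, 2020] and Langshaw [Singh et al., 2026] generate asynchronous protocols from higher-level specifications. To our knowledge, this line of work gives no bounds on misalignment caused by timing error. The CALM results characterize when coordination is needed under growing inputs [Hellerstein, 2026]. We instead measure how often it is needed under imprecise inputs.

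The exponent one is familiar for exact agreement. It appears in randomized coordinated attack [Varghese and Lynch, 1996] and in rounding with shared randomness [Kindler et al., 2008]. Dunkelman et al. [2020] make rounding exact by always sending a few bits. Such rounding ignores the specification and, without communication, gives risk O(δ). Higher exponents are possible because alignment consists of implications rather than equalities.

Several of our tools are borrowed. Pushing a space onto the skeleton of a shifted grid goes back to Federer and Fleming [1960]. Skeleta also govern the fault tolerance of colorless tasks [Herlihy et al., 2013; Rybicki and Verbitsky, 2026], a setting where Sperner's lemma is standard. The two thresholds in Refereed resemble adopt–commit [Gafni, 1998], and the grace periods of Theorem 3 resemble staggered timelocks [Herlihy, 2018]. Reducing from loop contractibility is due to Gafni and Koutsoupias [1999] and Herlihy and Rajsbaum [1997]. Their reductions need at least three processes. Here the two dimensions come from two timestamps, so two roles suffice.

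Future work should address the limits of these results. We treat final verdicts of a single bounded enactment, whose causal constraints form a partial order. Our constants depend on the specification and may be very large. A sender who knows the seed can time its messages so as to cause failures of the silent strategies, although under Refereed it can cause only appeals. Finally, the reduction in Theorem 5 uses deadlines that are closer together than the tolerance. We leave open whether the order is computable in the limit of small tolerances.
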